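# A Short Proof of Goldstein Second-Order Stationarity for Nonconvex–Strongly-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Smoothed Minimax Cubic Newton method (SMCN) is known to find a Goldstein approximate second-order stationary point of a nonconvex–strongly-concave minimax problem when the objective merely has a Lipschitz gradient. The existing proof relies on a volume estimate for spherical caps and on the vector and matrix Bernstein inequalities. We give a short, self-contained proof that needs none of them. One identity gives both the regularity of the smoothed Hessian and the mean of its estimator, and Hoeffding's scalar lemma controls both sampling errors. The algorithm, iteration bound and success probability are unchanged, and smaller batches suffice. The same lemmas show that a variant without the cubic model needs only $\widetilde{\mathcal O}(\kappa^{6.5}\ell^6n^3\varepsilon^{-7})$ gradient calls, so the term $\kappa^{8.5}\ell^8n^2\varepsilon^{-9}$ in the bound for SMCN is avoidable.

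## 1 Introduction

We study the nonconvex–strongly-concave (NC–SC) problem

$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$

in which $\nabla f$ is Lipschitz and each $f(x,\cdot)$ is strongly concave. Gradient descent–ascent finds approximate first-order stationary points of the primal function $P$ (Lin et al., 2020). If $\nabla^2f$ is also Lipschitz, cubic regularization (Nesterov & Polyak, 2006) finds approximate second-order stationary points (SOSPs); see Luo et al. (2022).

Without that extra assumption, $P$ may have no Hessian. Guan & So (2026) and Lei et al. (2026) treat minimization in this setting by randomized smoothing, with Goldstein approximate SOSPs as the target. Anonymous (2026) carries the method of Guan and So over to (1.1). The resulting algorithm is SMCN, and Theorem 4.3 and Corollary 4.1 of that paper give its guarantee. Their proof imports its smoothing theorem and both of its tail bounds from Guan & So (2026), who in turn use the results listed in Table 1. This suggests a question:

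> *Can the guarantee for SMCN, with its exact constants, be proved by calculus and a scalar probability inequality?*

We show that it can, using two observations.

First, the spherical identity that makes the Hessian estimator unbiased also gives the Lipschitz constant of the smoothed Hessian, by one use of Cauchy–Schwarz. No separate geometric argument is needed.

Second, each Hessian sample is a symmetrized rank-one matrix, so the bound on its spectral norm also bounds its Frobenius norm. Both estimators are therefore averages of points in a Euclidean ball. Centering those points can double the radius, which would cost a factor of four in the batch size. We avoid this loss by comparing each sample with a two-valued scalar variable.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026), with Guan & So (2026) | This paper |
|---|---|---|
| Lipschitz smoothed Hessian | Volumes of spherical caps, through Lin et al. (2022) | Cauchy–Schwarz in (2.1) |
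| Gradient sampling error | Vector Bernstein inequality | Lemma 2.2, from Hoeffding's lemma |
| Hessian sampling error | Matrix Bernstein inequality | Lemma 2.2 again |
| Cubic step | Quoted optimality conditions and two theorems | One lemma, proved directly |
| Inner maximization | Three lemmas | One lemma |

Beyond calculus and elementary probability, we use only Rademacher's theorem, Hoeffding's lemma and the rate of accelerated gradient descent. All three are stated in Section 2.

Several ideas come from earlier work.

- The algorithm, its constants and the warm starts are due to Anonymous (2026). We keep the usual outline in which each cubic step either descends or stops (Nesterov & Polyak, 2006), and the standard comparison of model values on a sphere (Cartis et al., 2011).
- The estimators and the identity (2.1) are due to Guan & So (2026), following Flaxman et al. (2005).
- For Gaussian smoothing, Lei et al. (2026, Lemma 4.1 and Theorem 3.2) read the Lipschitz constant from an analogous identity and pass to the Goldstein Hessian by averaging.
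- Lemma 2.2 uses the hyperbolic cosine potential of Pinelis (1994). Reduction of vector martingales to low dimension goes back to Kallenberg & Sztencel (1991).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Sym}(A)=(A+A^\top)/2$. Throughout, $u$ and $v$ are uniform on the unit ball and the unit sphere of $\mathbb R^n$, respectively. "$L$-smooth" means having an $L$-Lipschitz gradient.

Let $\varphi$ be $\ell$-smooth and $\mu$-strongly convex with minimizer $y^\star$, and put $\kappa=\ell/\mu$. Let $\mathrm{AGD}(\varphi,y,T)$ be the result of $T$ accelerated gradient steps from $y$, with step size $1/\ell$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The standard rate (Nesterov, 2018, Section 2.2; Luo et al., 2022) is

$$\|\mathrm{AGD}(\varphi,y,T)-y^\star\|\le\sqrt{\kappa+1}\,\exp\big(-T/(2\sqrt\kappa)\big)\,\|y-y^\star\|.$$

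Thus $N(\rho):=\max\{0,\lceil2\sqrt\kappa\log(\rho\sqrt{\kappa+1})\rceil\}$ steps reduce a distance of at most $\rho a$ to at most $a$. We set $N(0)=0$.

### 2.1 Second-Order Stationary Points

Let $h$ be $L$-smooth. Rademacher's theorem says that Lipschitz maps are differentiable almost everywhere, so $\nabla^2h$ exists almost everywhere. The Clarke Hessian $\partial_C^2h(x)$ is the convex hull of all limits of $\nabla^2h(x_i)$ with $x_i\to x$. It contains $\nabla^2h(x)$ whenever that matrix exists. The Goldstein Hessian is

$$\partial^2_\delta h(x):=\mathrm{conv}\bigcup_{\|z-x\|\le\delta}\partial_C^2h(z).$$

**Definition 2.1** (Guan & So, 2026). A point $x$ is an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP of $h$ if

$$\|\nabla h(x)\|\le\varepsilon_1\qquad\text{and}\qquad\min_{\|w\|=1}\ \max_{A\in\partial_\delta^2h(x)}\langle Aw,w\rangle\ge-\varepsilon_2.$$

### 2.2 Randomized Smoothing

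**Lemma 2.1.** *Let $h$ be $L$-smooth, let $\sigma>0$, and put $h_\sigma(x):=\mathbb E\,h(x+\sigma u)$.*

1. *The function $h_\sigma$ is $L$-smooth, and $\|\nabla h_\sigma(x)-\nabla h(x)\|\le L\sigma$.*
2. *Its Hessian exists, is $(L\sqrt n/\sigma)$-Lipschitz, and satisfies*
$$\nabla^2h_\sigma(x)=\frac n\sigma\,\mathbb E\big[\nabla h(x+\sigma v)v^\top\big].\tag{2.1}$$
3. *If $\sigma\le\delta$, then $\langle\nabla^2h_\sigma(x)w,w\rangle\le\max_{A\in\partial^2_\delta h(x)}\langle Aw,w\rangle$ for every $w$.*

### 2.3 Averages of Points in a Ball

Hoeffding's lemma (Hoeffding, 1963) states that a real random variable $Z$ confined to an interval of length $2R$ satisfies $\mathbb E\exp Z\le\exp(\mathbb EZ+R^2/2)$. It has the following consequence, in which the ball need not be centered at the mean.

**Lemma 2.2.** *Let $X_1,\dots,X_b$ be independent copies of a random vector $X$ lying in a fixed ball of radius $R>0$ in a Euclidean space. For every $t>0$,*

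$$\mathbb P\Big\{\Big\|\frac1b\sum_{j=1}^bX_j-\mathbb EX\Big\|>t\Big\}\le2\exp\Big(-\frac{bt^2}{2R^2}\Big).$$

Appendix A proves these two lemmas and Lemma 3.1 below.

## 3 Algorithmic Framework

**Assumption 3.1.** The function $f$ is $\ell$-smooth, each $f(x,\cdot)$ is $\mu$-strongly concave, and $P^\star:=\inf P>-\infty$.

Put $\kappa=\ell/\mu$ and $L=(\kappa+1)\ell$. The next fact is standard (Lin et al., 2020).

**Lemma 3.1.** *The maximizer $y^\star(x)$ of $f(x,\cdot)$ is $\kappa$-Lipschitz in $x$. The function $P$ is $L$-smooth, with $\nabla P(x)=\nabla_xf(x,y^\star(x))$.*

Fix tolerances $\varepsilon_1,\varepsilon_2,\delta>0$ and a warm-start accuracy $\varepsilon_y>0$. The parameters of SMCN are

$$\sigma=\min\Big\{\delta,\frac{\varepsilon_1}{3L}\Big\},\qquad M=\frac{cL\sqrt n}{\sigma},\qquad r=\min\Big\{\sqrt{\frac{16\varepsilon_1}{51M}},\ \frac{24\varepsilon_2}{37M}\Big\}.\tag{3.1}$$

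As in Anonymous (2026), $c$ is an absolute constant for which $\nabla^2P_\sigma$ is $M$-Lipschitz. Any such constant is allowed, and Lemma 2.1 shows that $c=1$ is one.

At a current pair $(x,y)$, the inner loop approximates $\nabla P(z)$, for $\|z-x\|\le\sigma$ and a target accuracy $a>0$, by

$$G(z;a):=\nabla_xf\Big(z,\ \mathrm{AGD}\big(-f(z,\cdot),\,y,\,N(\ell(\varepsilon_y+\kappa\sigma)/a)\big)\Big).$$

With fresh independent copies $u_j$ of $u$ and $v_j$ of $v$, the estimators are

$$\begin{aligned}
g(b,a)&:=\frac1{2b}\sum_{j=1}^b\big[G(x+\sigma u_j;a)+G(x-\sigma u_j;a)\big],\\
H(b,a)&:=\frac n{2\sigma b}\sum_{j=1}^b\mathrm{Sym}\Big[\big(G(x+\sigma v_j;\tfrac{\sigma a}n)-G(x-\sigma v_j;\tfrac{\sigma a}n)\big)v_j^\top\Big].
\end{aligned}$$

The outer loop starts from $x_0$ and $y_0:=\mathrm{AGD}\big(-f(x_0,\cdot),0,N(\|y^\star(x_0)\|/\varepsilon_y)\big)$. To *move by $d$* is to replace $(x,y)$ with

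$$\Big(x+d,\ \mathrm{AGD}\big(-f(x+d,\cdot),\,y,\,N(1+\kappa\|d\|/\varepsilon_y)\big)\Big).$$

**Algorithm 1: SMCN** (Anonymous, 2026). Start at $(x_0,y_0)$ and repeat:

1. Form $g=g(b_g,Mr^2/432)$ and $H=H(b_H,Mr/216)$.
2. Compute a global minimizer $d$ of
$$q(d):=g^\top d+\tfrac12d^\top Hd+\tfrac M6\|d\|^3.\tag{3.2}$$
3. If $\|d\|\le r$, return $x+d$. Otherwise move by $d$.

The AGD counts above are exactly the counts $T_k,T_g,T_H$ in Lemmas 4.1–4.3 of Anonymous (2026), with a negative count read as zero.

## 4 Convergence Results

Assumption 3.1 is in force from now on.

### 4.1 Conditional Stationarity and Descent

With accurate estimates, a cubic step either certifies stationarity or lowers $P_\sigma$.

**Lemma 4.1.** *Let $H$ be symmetric, let $d$ minimize (3.2) globally, and suppose that*

$$\|g-\nabla P_\sigma(x)\|\le\frac{Mr^2}{48},\qquad\|H-\nabla^2P_\sigma(x)\|\le\frac{Mr}{24}.\tag{4.1}$$

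1. *If $\|d\|\le r$, then $x+d$ is an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP of $P$.*
2. *If $\|d\|>r$, then $P_\sigma(x+d)\le P_\sigma(x)-M\|d\|^3/24$.*

See Appendix B for the proof.

### 4.2 Inner Accuracy and Estimator Errors

**Lemma 4.2.** *At every pair $(x,y)$ reached from $(x_0,y_0)$ by moves, $\|G(z;a)-\nabla P(z)\|\le a$ whenever $\|z-x\|\le\sigma$. Moreover, conditionally on the past and for every $t>0$,*

$$\begin{aligned}
\mathbb P\{\|g(b,a)-\nabla P_\sigma(x)\|>a+t\}&\le2\exp\Big(-\frac{bt^2}{2L^2\sigma^2}\Big),\\
\mathbb P\{\|H(b,a)-\nabla^2P_\sigma(x)\|_F>a+t\}&\le2\exp\Big(-\frac{bt^2}{2n^2L^2}\Big).
\end{aligned}$$

See Appendix C for the proof.

### 4.3 High-Probability Convergence and Oracle Complexity

Define

$$\Delta_\sigma:=P_\sigma(x_0)-\inf P_\sigma,\qquad K_\star:=\max\Big\{1,\Big\lceil\frac{24\Delta_\sigma}{Mr^3}\Big\rceil\Big\}.$$

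The maximum with $1$ matters only in the degenerate case $\Delta_\sigma=0$.

**Theorem 4.1.** *Let $\eta\in(0,1)$ and suppose that*

$$b_g\ge\frac{5832L^2\sigma^2}{M^2r^4}\log\frac{4K_\star}\eta,\qquad b_H\ge\frac{1458n^2L^2}{M^2r^2}\log\frac{4K_\star}\eta.\tag{4.2}$$

*With probability at least $1-\eta$, Algorithm 1 stops within $K_\star$ outer iterations at an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP of $P$.*

Put $\alpha=L\sigma/(Mr^2)$ and $\beta=(n+1)L/(Mr)$. The batches prescribed by Anonymous (2026) are

$$b_g=\Big\lceil(5832\alpha^2+72\alpha)\log\frac{4K_\star}\eta\Big\rceil,\qquad b_H=\Big\lceil(1458\beta^2+18\beta)\log\frac{4nK_\star}\eta\Big\rceil.\tag{4.3}$$

They satisfy (4.2), so Theorem 4.1 contains Theorem 4.3 of that paper.

For the complexity bounds we work in the same regime as that paper. We take $\varepsilon_1=\varepsilon_2=\delta=\varepsilon$ sufficiently small and $\kappa\ell=\Omega(1)$, so that $\sigma=\Theta(\varepsilon/L)$. The notation $\widetilde{\mathcal O}$ hides logarithms and treats $P(x_0)-P^\star$ as a constant.

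**Corollary 4.1.** *In this regime, use either (4.3) or the least integers satisfying (4.2). With probability at least $1-\eta$, Algorithm 1 finds an $(\varepsilon,\varepsilon,\varepsilon)$-Goldstein approximate SOSP of $P$ using $\mathcal O(\kappa^4\ell^4n\varepsilon^{-5})$ outer iterations and*

$$\widetilde{\mathcal O}\big(\kappa^{8.5}\ell^8n^2\varepsilon^{-9}+\kappa^{6.5}\ell^6n^3\varepsilon^{-7}\big)$$

*gradient calls.*

Appendix D proves both statements.

## 5 A Variant Without the Cubic Model

This section is not needed for Theorem 4.1. It shows that if only the complexity bound is wanted, the cubic model and the gradient sampling can also be dropped.

The term $\varepsilon^{-9}$ is the price of estimating $\nabla P_\sigma$ to accuracy of order $Mr^2$. A negative-curvature step with a random sign needs no such accuracy, because its linear term has mean zero. This device is known (Curtis & Robinson, 2019). The method below is essentially the inexact scheme of Li & Wright (2023), applied to $P_\sigma$ with restarts. Set

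$$D=\min\Big\{\frac{\varepsilon_1^2}{8L},\frac{\varepsilon_2^3}{48M^2}\Big\},\qquad K=\max\Big\{1,\Big\lceil\frac{2\Delta_\sigma}D\Big\rceil\Big\},$$

$$J=\Big\lceil\log_2\frac2\eta\Big\rceil,\qquad b=\Big\lceil\frac{72n^2L^2}{\varepsilon_2^2}\log\frac{4JK}\eta\Big\rceil.$$

**Algorithm 2.** Run up to $J$ rounds. Each round starts at $(x_0,y_0)$ and performs up to $K$ iterations of the following form:

1. Put $p=G(x;\varepsilon_1/12)$. If $\|p\|>11\varepsilon_1/12$, move by $-\frac{\varepsilon_1}{2L}\frac p{\|p\|}$ and end the iteration.
2. Form $H=H(b,\varepsilon_2/6)$. If $H\succeq-\frac23\varepsilon_2I$, return $x$.
3. Take a unit vector $w$ with $w^\top Hw<-\frac23\varepsilon_2$. Move by $\pm\frac{\varepsilon_2}{2M}w$, choosing the sign by a fresh fair coin.

**Theorem 5.1.** *With probability at least $1-\eta$, Algorithm 2 returns an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP of $P$. In the regime of Corollary 4.1, it uses $\widetilde{\mathcal O}(\kappa^4\ell^4n\varepsilon^{-5})$ iterations and $\widetilde{\mathcal O}(\kappa^{6.5}\ell^6n^3\varepsilon^{-7})$ gradient calls.*

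See Appendix E for the proof.

## 6 Conclusion

The guarantee for SMCN needs neither matrix concentration nor a volume computation. The identity (2.1) and a scalar comparison replace them without loss in any constant. The same tools also show that the $\varepsilon^{-9}$ term is not intrinsic to the problem.

## A Proofs of the Preliminary Results

### A.1 Proof of Lemma 2.1

Differentiation under the expectation and the divergence theorem give

$$\nabla h_\sigma(x)=\mathbb E\,\nabla h(x+\sigma u)=\frac n\sigma\,\mathbb E[h(x+\sigma v)v].\tag{A.1}$$

The middle expression gives part 1.

Since $h$ is $C^1$, so is the last expression. Differentiating it and transposing the symmetric result gives (2.1). For a unit vector $w$, symmetry gives $\mathbb E\langle v,w\rangle^2=1/n$. Hence, by Cauchy–Schwarz,

$$\|(\nabla^2h_\sigma(x)-\nabla^2h_\sigma(x'))w\|\le\frac{nL}\sigma\|x-x'\|\,\mathbb E|\langle v,w\rangle|\le\frac{L\sqrt n}\sigma\|x-x'\|.$$

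This proves part 2.

The difference quotients of $\nabla h$ are bounded by $L$ and converge almost everywhere. Dominated convergence in the middle expression of (A.1) therefore gives

$$\langle\nabla^2h_\sigma(x)w,w\rangle=\mathbb E\langle\nabla^2h(x+\sigma u)w,w\rangle.$$

If $\sigma\le\delta$, then $\nabla^2h(x+\sigma u)\in\partial_\delta^2h(x)$ almost surely, and part 3 follows. ∎

### A.2 Proof of Lemma 2.2

Translate so that $\|X\|\le R$. We claim that every fixed vector $z$ satisfies

$$\mathbb E\cosh\|z+X-\mathbb EX\|\le\exp(R^2/2)\cosh\|z\|.\tag{A.2}$$

Write $z-\mathbb EX=sw$ with $s\ge0$ and $\|w\|=1$. Since $|\langle w,X\rangle|\le R$, we can draw $\zeta\in\{-R,R\}$ with $\mathbb E[\zeta\mid X]=\langle w,X\rangle$. Then

$$\|sw+X\|^2\le s^2+2s\langle w,X\rangle+R^2=\mathbb E[(s+\zeta)^2\mid X].$$

The function $\cosh\sqrt\xi=\sum_k\xi^k/(2k)!$ is increasing and convex for $\xi\ge0$. By Jensen's inequality, the left side of (A.2) is at most $\mathbb E\cosh(s+\zeta)$.

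The scalar $s+\zeta$ lies in an interval of length $2R$ and has mean $s+\langle w,\mathbb EX\rangle=\langle w,z\rangle$. Hoeffding's lemma, applied to $\pm(s+\zeta)$, gives

$$\mathbb E\cosh(s+\zeta)\le\exp(R^2/2)\cosh\langle w,z\rangle.$$

Since $|\langle w,z\rangle|\le\|z\|$, this proves (A.2).

Now let $S=\sum_j(X_j-\mathbb EX)$ and $\theta=t/R^2$. Apply (A.2) to $\theta X_1,\dots,\theta X_b$ in turn, each time conditioning on the earlier samples. This gives $\mathbb E\cosh(\theta\|S\|)\le\exp(b\theta^2R^2/2)$. By Markov's inequality,

$$\mathbb P\{\|S\|>bt\}\le2\exp(b\theta^2R^2/2-\theta bt)=2\exp\big(-bt^2/(2R^2)\big).\qquad∎$$

### A.3 Proof of Lemma 3.1

Let $y=y^\star(x)$ and $y'=y^\star(x')$, so that $\nabla_yf(x,y)=\nabla_yf(x',y')=0$. Strong concavity gives

$$\mu\|y-y'\|\le\|\nabla_yf(x,y')\|=\|\nabla_yf(x,y')-\nabla_yf(x',y')\|\le\ell\|x-x'\|.$$

By the definition of $P$,

$$f(x',y)-f(x,y)\le P(x')-P(x)\le f(x',y')-f(x,y').$$

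Both outer expressions equal $\langle\nabla_xf(x,y),x'-x\rangle+\mathcal O(\|x'-x\|^2)$. Thus $\nabla P(x)=\nabla_xf(x,y^\star(x))$, and this map is $\ell(1+\kappa)$-Lipschitz. ∎

## B Proof of the Conditional Guarantee

**Proof of Lemma 4.1.** Put $s=\|d\|$ and $B=H+\frac{Ms}2I$. The equation $\nabla q(d)=0$ reads $g=-Bd$. For a unit vector $w$, the reflection $d'=d-2\langle d,w\rangle w$ also has norm $s$, so

$$0\le q(d')-q(d)=\tfrac12(d'-d)^\top B(d'-d)=2\langle d,w\rangle^2\,w^\top Bw.$$

If $d\ne0$, continuity in $w$ gives $B\succeq0$. If $d=0$, then $B=\nabla^2q(0)\succeq0$ by minimality.

*Case $s\le r$.* We have $\|g+Hd\|=Ms^2/2$. Since $\nabla^2P_\sigma$ is $M$-Lipschitz, Taylor's theorem, (4.1) and (3.1) give

$$\|\nabla P_\sigma(x+d)\|\le\|g+Hd\|+\frac{Mr^2}{48}+\frac{Mrs}{24}+\frac{Ms^2}2\le\frac{17}{16}Mr^2\le\frac{\varepsilon_1}3,$$

$$\nabla^2P_\sigma(x+d)\succeq B-\Big(\frac{Ms}2+\frac{Mr}{24}+Ms\Big)I\succeq-\frac{37}{24}MrI\succeq-\varepsilon_2I.$$

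As $L\sigma\le\varepsilon_1/3$ and $\sigma\le\delta$, parts 1 and 3 of Lemma 2.1 give the two conditions of Definition 2.1.

*Case $s>r$.* We have $q(d)=-\frac12d^\top Bd-\frac M{12}s^3\le-\frac M{12}s^3$. Taylor's theorem and (4.1) give

$$P_\sigma(x+d)-P_\sigma(x)\le q(d)+\frac{Mr^2s}{48}+\frac{Mrs^2}{48}\le-\frac M{24}s^3.\qquad∎$$

## C Inner Accuracy and Estimator Errors

**Proof of Lemma 4.2.** The bound $\|y-y^\star(x)\|\le\varepsilon_y$ holds at $(x_0,y_0)$. Whenever it holds, Lemma 3.1 gives

$$\|y-y^\star(z)\|\le\varepsilon_y+\kappa\|z-x\|\qquad\text{for all }z.$$

By the definition of $N$, each move therefore preserves the bound. For the same reason, the AGD run in $G(z;a)$ ends within $a/\ell$ of $y^\star(z)$. Hence $\|G(z;a)-\nabla P(z)\|\le a$.

It follows that $g(b,a)$ and $H(b,a)$ are within $a$, in the Euclidean and Frobenius norms respectively, of averages of $b$ independent copies of

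$$X=\frac{\nabla P(x+\sigma u)+\nabla P(x-\sigma u)}2,\qquad Y=\frac n{2\sigma}\mathrm{Sym}\big[(\nabla P(x+\sigma v)-\nabla P(x-\sigma v))v^\top\big].$$

Here we used $\|\mathrm{Sym}(pv^\top)\|_F\le\|p\|$ for any vector $p$. By (A.1), (2.1) and the symmetry of $u$ and $v$, we have $\mathbb EX=\nabla P_\sigma(x)$ and $\mathbb EY=\nabla^2P_\sigma(x)$. Since $P$ is $L$-smooth,

$$\|X-\nabla P(x)\|\le L\sigma,\qquad\|Y\|_F\le nL.$$

Apply Lemma 2.2 to $X$ with $R=L\sigma$, and to $Y$ with $R=nL$. ∎

## D High-Probability Convergence and Oracle Complexity

### D.1 Proof of Theorem 4.1

Apply Lemma 4.2 with $t=Mr^2/54$ for $g$ and $t=Mr/27$ for $H$. Since $\frac1{432}+\frac1{54}=\frac1{48}$ and $\frac1{216}+\frac1{27}=\frac1{24}$, the thresholds $a+t$ are those in (4.1). By (4.2), each bound in (4.1) fails with conditional probability at most $\eta/(2K_\star)$. So, with probability at least $1-\eta$, both bounds hold in every executed iteration among the first $K_\star$.

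On this event Lemma 4.1 applies throughout. If none of these iterations returned, $P_\sigma$ would fall by more than $K_\star Mr^3/24\ge\Delta_\sigma$, which is impossible. Thus one of them returns, and its output is a Goldstein approximate SOSP by Lemma 4.1(1). ∎

### D.2 Proof of Corollary 4.1

Smoothness and $\mathbb Eu=0$ give $\Delta_\sigma\le P(x_0)-P^\star+L\sigma^2/2=\mathcal O(1)$. For small $\varepsilon$, we have $M=\Theta(L^2\sqrt n/\varepsilon)$ and $r=\Theta(\varepsilon/M)$. Therefore

$$K_\star=\mathcal O(nL^4\varepsilon^{-5}),\qquad b_g=\widetilde{\mathcal O}(nL^4\varepsilon^{-4}),\qquad b_H=\widetilde{\mathcal O}(n^2L^2\varepsilon^{-2}).$$

On the event of Appendix D.1, Lemma 4.1(2) shows that every move has $\|d\|^3\le24\Delta_\sigma/M$. Each AGD run thus takes $\widetilde{\mathcal O}(\sqrt\kappa)$ steps, and the total number of gradient calls is $\widetilde{\mathcal O}\big(\sqrt\kappa\,K_\star(b_g+b_H)\big)$. Substituting $L\le2\kappa\ell$ gives the result. ∎

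## E Analysis of the Variant

**Proof of Theorem 5.1.** Call an estimate $H$ *bad* if $\|H-\nabla^2P_\sigma(x)\|>\varepsilon_2/3$. By Lemma 4.2 with $a=t=\varepsilon_2/6$ and a union bound, a bad estimate occurs with probability at most $\eta/2$. A point returned on an estimate that is not bad satisfies $\|\nabla P(x)\|\le\varepsilon_1$ and $\nabla^2P_\sigma(x)\succeq-\varepsilon_2I$. By Lemma 2.1(3), it is a Goldstein approximate SOSP.

In step 1, $\|p-\nabla P_\sigma(x)\|\le\varepsilon_1/12+L\sigma\le5\varepsilon_1/12$. If a move is made there, then $\langle\nabla P_\sigma(x),p/\|p\|\rangle\ge\varepsilon_1/2$. Since $P_\sigma$ is $L$-smooth, it falls by at least

$$\frac{\varepsilon_1^2}{4L}-\frac{\varepsilon_1^2}{8L}\ge D.$$

In step 3, if $H$ is not bad, then $w^\top\nabla^2P_\sigma(x)w\le-\varepsilon_2/3$. Put $s=\varepsilon_2/(2M)$ and average Taylor's bound over the sign. The expected decrease of $P_\sigma$ is at least

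$$\frac{\varepsilon_2s^2}6-\frac{Ms^3}6=\frac{\varepsilon_2^3}{48M^2}\ge D.$$

Fix a round with iterates $x_0,x_1,\dots$, and condition on the earlier rounds. Let $\tau\le K$ count its moves before it ends, returns or draws a bad estimate. The event $\{\tau>k\}$ is decided before any coin for move $k+1$ is tossed. Summing the expected decreases gives

$$\Delta_\sigma\ge\mathbb E[P_\sigma(x_0)-P_\sigma(x_\tau)]\ge D\sum_{k=0}^{K-1}\mathbb P\{\tau>k\}\ge DK\,\mathbb P\{\tau=K\}.$$

Hence $\mathbb P\{\tau=K\}\le1/2$. Failure requires either a bad estimate or $\tau=K$ in all $J$ rounds, so it has probability at most $\eta/2+2^{-J}\le\eta$.

In the regime of Corollary 4.1, $JK=\widetilde{\mathcal O}(nL^4\varepsilon^{-5})$ and $b=\widetilde{\mathcal O}(n^2L^2\varepsilon^{-2})$. The moves have prescribed lengths, so each iteration costs $\widetilde{\mathcal O}(\sqrt\kappa\,b)$ gradient calls. Multiplying these bounds gives the stated total. ∎
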